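# A One-Potential Convergence Proof for Dropout Bilevel Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Dropout can be used to reduce overfitting in bilevel training. Yu, Li and Huang (2024) proposed a single-loop dropout method and stated an $O(\ln T/\sqrt T)$ convergence rate for it. We give a short proof of this rate. Earlier analyses of such methods estimate how well each auxiliary variable follows a moving target and then combine the estimates. We instead use one potential, the Moreau envelope of the objective restricted to the graph of the solution map, and the argument becomes the usual one for stochastic gradient descent. The theorem as originally printed is false, so we prove it in corrected form. The masks must be averaged inside the gradient norm, and the mask noise of the lower-level gradient must enter the bound. Two counterexamples show that both corrections are necessary.

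## 1 Introduction

In a bilevel learning task, a lower-level problem fits a model $w$, and an upper-level problem tunes a variable $\lambda$ on which the fit depends. In data cleaning, $\lambda$ weights the training samples. In meta-learning, it is a representation shared among tasks. Both applications are prone to overfitting.

Yu, Li and Huang (2024), henceforth YLH, address this by inserting dropout masks into the single-loop method FSLA of Li et al. (2022). Their main result, Theorem 2, asserts that for a small step parameter $\delta$,

$$
\frac1{T-1}\sum_{k=1}^{T-1}\mathbb E\|\nabla F_{M^k}(\lambda^k)\|^2\le \frac{I_0}{\underline p_w\underline p_\lambda\sqrt T}+O(K)\frac{\ln(T+1)}{\sqrt T},\tag{1}
$$

where

$$
K=\Big(\frac{\bar p_\lambda^2}{\underline p_\lambda\underline p_w}+\underline p_w\bar p_w\Big)(\sigma^2+\sigma_h^2)+\underline p_w\big(\bar p_w^2(1-\underline p_w^2)+\bar p_w(1-\underline p_w)\big).
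$$

Here $F_M$ is the upper-level objective under the mask $M$, the $p$'s are retention probabilities, $\sigma$ and $\sigma_h$ are noise levels, and $I_0$ does not depend on $T$. The purpose of (1) is to find a stationary point of $\tilde F=\mathbb E_MF_M$. Its proof combines a descent inequality with three error recursions.

This paper makes three contributions.

- We prove the rate with one potential and no tracking estimates (Theorem 1). The main step is a short deterministic lemma. The proof uses only standard calculus and probability.
- We recover the right-hand side of (1) as a bound for $\nabla\tilde F$, apart from one degenerate case in which we keep a logarithm (Corollary 1 and Remark 3). The constants in Theorem 1 do not depend on the dropout rates.
- We show that (1) cannot be proved as printed. Its left-hand side need not tend to zero. Even for $\nabla\tilde F$, the rate can fail without a bound on the mask noise, which YLH use but do not assume (Section 5).

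### 1.1 Related Work

Senen-Cerda & Sanders (2020) analyzed single-level dropout through the mask-averaged objective, and YLH carried this model over to bilevel problems. Their proof follows Li et al. (2022), whose potential adds three weighted errors to the objective.

For single-loop methods without dropout, the main difficulty is that the auxiliary variables follow a target that moves noisily and is only Lipschitz. Dagréou et al. (2022) and Shen & Chen (2022) assume enough regularity to make the target smooth. X. Chen et al. (2023) add a moving average to the algorithm. Zhou et al. (2026) also work with separate tracking recursions. The closest result is that of Huang et al. (2024), who need neither extra smoothness nor averaging. They treat constant steps and martingale noise, introduce an auxiliary run for every terminal time, and estimate weighted sums of distances between all pairs of iterates. Chandak (2025) uses auxiliary averaged-noise sequences for a related contractive problem. Our proof needs no auxiliary run and compares only consecutive iterates.

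The idea of using a Moreau envelope as the potential, and testing it at the previous proximal point, is due to Davis & Drusvyatskiy (2019). Z. Chen et al. (2020) use envelopes for contractive stochastic approximation. Hong et al. (2020) use the envelope of a bilevel objective in the upper variable, together with a separate tracking recursion. The step that is new, to our knowledge, is to take the envelope in all variables over the solution graph. Measuring gradient noise only at the solution is a standard device (Moulines & Bach, 2011).

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms. The losses $F$ and $G$ are defined on $\mathbb R^{n_\lambda}\times\mathbb R^{n_w}$. They are averages of sample losses $F(\cdot;\zeta)$ and $G(\cdot;\xi)$ over finite validation and training sets. Hence each iterate takes finitely many values, and no questions of measurability arise. We write $\mathbb E_k$ for expectation given all draws made before iteration $k$.

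### 2.1 Dropout

A mask $M=\operatorname{diag}(m_\lambda,m_w)$ is a diagonal matrix with independent Bernoulli entries, whose means are $p_{i,\lambda},p_{i,w}\in(0,1]$. Underlines and bars denote the smallest and largest means in each block. Let

$$
q=\mathbb P(M\ne I)\le n_\lambda(1-\underline p_\lambda)+n_w(1-\underline p_w).
$$

For $w,v\in\mathbb R^{n_w}$ and $z=(w,v)$, put $\|w\|_m^2=\mathbb E\|m_ww\|^2$ and $\|z\|_m^2=\|w\|_m^2+\|v\|_m^2$. Then

$$
\underline p_w\|z\|^2\le\|z\|_m^2\le\|z\|^2.\tag{2}
$$

## 3 Dropout in Bilevel Problems

Let $f(\lambda,w)=\mathbb EF(m_\lambda\lambda,m_ww)$ and $g(\lambda,w)=\mathbb EG(m_\lambda\lambda,m_ww)$. The model of YLH is

$$
\min_\lambda\ \tilde F(\lambda):=f(\lambda,w(\lambda)),\qquad w(\lambda)=\arg\min_w g(\lambda,w).
$$

Thus $\tilde F=\mathbb E_MF_M$, where $F_M(\lambda)=F(m_\lambda\lambda,m_ww(\lambda))$. Their method is the following.

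**Algorithm 1** (FSLA with dropout). Take $\delta,\beta,\gamma,\eta,r>0$ and initial values $\lambda^1,w^1,v^1,d^1,h^1$ with $\|v^1\|\le r$. For $k=1,2,\dots$:

1. Set $\alpha_k=\delta/\sqrt k$ and $(\beta_k,\gamma_k,\eta_k)=(\beta,\gamma,\eta)\alpha_k$.
2. Independently draw masks $\overline M^k,\underline M^k$ and data $\zeta^k,\xi^k$. Let $f_k(W)=F(\overline M^kW;\zeta^k)$ and $g_k(W)=G(\underline M^kW;\xi^k)$.
3. $w^{k+1}=w^k-\gamma_k\nabla_wg_k(\lambda^k,w^k)$.
4. $v^{k+1}=\operatorname{Proj}_{B(0,r)}\big[v^k-\beta_k\big(\nabla^2_{ww}g_k(\lambda^k,w^k)v^k-\nabla_wf_k(\lambda^k,w^{k+1})\big)\big]$.
5. $h^{k+1}=\nabla_\lambda f_k(\lambda^k,w^{k+1})-\nabla^2_{\lambda w}g_k(\lambda^k,w^{k+1})v^{k+1}$.
6. $d^{k+1}=h^{k+1}+(1-\eta_k)(d^k-h^k)$.
7. $\lambda^{k+1}=\lambda^k-\alpha_kd^{k+1}$.

We have repaired two misprints. The loop starts at $k=1$ because $\alpha_0$ is undefined. The coefficient of $\nabla_wf_k$ is $\beta_k$ rather than $\beta$, as in the proofs of YLH.

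Step 6 uses the stored value $h^k$, as their pseudocode does. The original FSLA recomputes this value on a fresh sample, and Appendix F covers that version.

## 4 Analysis of Algorithm 1

We work under the following assumptions.

**Assumption 1.** *$F$ is bounded below by $\bar F$, and each $G(\lambda,\cdot)$ is $\mu$-strongly convex. The maps $F,\nabla F,\nabla G,\nabla^2G$ are $L_0$-Lipschitz.*

**Assumption 2.** *The sample versions of $\nabla F$ and $\nabla_wG$ have mean squared error at most $\sigma^2$, and that of $\nabla^2G$ has mean squared error at most $\sigma_h^2$. Each $\nabla^2_{\lambda w}G(\cdot;\xi)$ is bounded by $L_0$ and is $L_0$-Lipschitz in $w$.*

Since $\langle v,\nabla^2_{ww}g\,v\rangle\ge\mu\|v\|_m^2$, the minimizer $w(\lambda)$ exists and is unique. Define

$$
v(\lambda)=[\nabla^2_{ww}g(\lambda,w(\lambda))]^{-1}\nabla_wf(\lambda,w(\lambda)),\qquad z(\lambda)=(w(\lambda),v(\lambda)).
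$$

**Assumption 3.** *The projection radius satisfies $r\ge\sup_\lambda\|v(\lambda)\|$.*

Any $r\ge\sqrt{n_w}(1+L_0/\mu)L_0/\mu$ will do, whatever the dropout rates (Appendix A).

**Remark 1.** These are Assumptions 2–4 of YLH and the radius condition of their Theorem 3, with three conditions written out that their proof needs. Their (38) needs $\nabla_\lambda F$ to be Lipschitz in $\lambda$. Their (31) needs mean-square bounds for the sampled $\nabla_wF$ and Hessian. Their (41)–(42) need the *sampled* estimator in step 5 to be Lipschitz, and we keep only the part of this that concerns the mixed Hessian.

Write $x=(\lambda,z)=(\lambda,w,v)$ and $\mathcal X=\{x:\|v\|\le r\}$. Let $\theta=(1+r)^2L_0^2/\mu^2\ge1$. The algorithm approximately follows the negative of the field

$$
D(x)=\big(\nabla_\lambda f-\nabla^2_{\lambda w}g\,v,\ \ \theta\nabla_wg,\ \ \nabla^2_{ww}g\,v-\nabla_wf\big),
$$

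where derivatives are evaluated at $(\lambda,w)$. We denote its first block by $D_\lambda$ and its last two blocks by $D_z$.

**Proposition 1.** *Let $L=L_0(\theta+2r+4)$ and $\ell=2L/\mu$. For $x,x'\in\mathcal X$:*

*(i) $\|D(x)-D(x')\|\le L(\|\lambda-\lambda'\|+\|z-z'\|_m)$.*

*(ii) $\langle z-z',D_z(x)-D_z(x')\rangle\ge\frac\mu2\|z-z'\|_m^2-L\|z-z'\|_m\|\lambda-\lambda'\|$.*

*(iii) $D(\lambda,z(\lambda))=(\nabla\tilde F(\lambda),0)$ and $\|z(\lambda)-z(\lambda')\|_m\le\ell\|\lambda-\lambda'\|$.*

Now put $c=2L+\ell$ and $\kappa=3c^2/\mu$, and define the potential

$$
V(x)=\min_y\Big\{\tilde F(y)+\frac\kappa2\|\lambda-y\|^2+\frac{\underline p_w}2\|z-z(y)\|^2\Big\}.\tag{3}
$$

The minimum is attained because the expression is continuous and coercive in $y$. Clearly $V\ge\bar F$. As a minimum of quadratics in $x$, the function $V$ has a quadratic upper bound at every point, although $z(\cdot)$ is only Lipschitz. The next lemma shows that $D$ supplies a descent direction for it.

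**Lemma 1.** *Let $x\in\mathcal X$ and let $y$ attain the minimum in (3). Put $\hat x=(y,z(y))$ and $\rho=\kappa\|\lambda-y\|+c\|z-z(y)\|_m$. Then*

$$
\kappa\langle x-\hat x,D(x)\rangle\ge\tfrac14\rho^2.
$$

*Moreover, $\|D(x)\|\le2\rho$, $\ L\|z-z(\lambda)\|_m\le\rho$ and $\|\nabla\tilde F(\lambda)\|\le3\rho$.*

Like YLH, we choose $\beta$ and $\gamma$ as part of the analysis:

$$
\beta=\kappa/\underline p_w,\qquad\gamma=\theta\beta.\tag{4}
$$

Define the direction

$$
S^k=\big(d^{k+1},\ \ \theta\nabla_wg_k(\lambda^k,w^k),\ \ \nabla^2_{ww}g_k(\lambda^k,w^k)v^k-\nabla_wf_k(\lambda^k,w^{k+1})\big).
$$

Then $\lambda^{k+1}=\lambda^k-\alpha_kS^k_\lambda$, and $z^{k+1}$ is $z^k-\beta_kS^k_z$ with its last block projected. The momentum residual and the mask noise at the lower-level solution are

$$
\epsilon^k=d^{k+1}-h^{k+1},\qquad \tau(\lambda)^2=\mathbb E_M\|m_w\nabla_wG(m_\lambda\lambda,m_ww(\lambda))\|^2.
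$$

Let $s_k^2=\sigma^2+\sigma_h^2+q+\tau(\lambda^k)^2$, and let $y^k,\hat x^k,\rho_k$ be given by Lemma 1 at $x^k$. From now on, $C$ denotes positive constants that depend only on $L_0,\mu,r$.

**Lemma 2.** *If $\beta_k$ is below a threshold depending only on $L_0,\mu,r$, then*

$$
\mathbb E_k\|S^k\|^2\le C(\rho_k^2+s_k^2+\|\epsilon^k\|^2),\tag{5}
$$

$$
\kappa\langle x^k-\hat x^k,\mathbb E_kS^k\rangle\ge\tfrac18\rho_k^2-C\big(\beta_k^2\,\mathbb E_k\|S^k\|^2+\|\epsilon^k\|^2\big).\tag{6}
$$

The main result follows by telescoping $V$.

**Theorem 1.** *Suppose Assumptions 1–3 and (4) hold. There are $c_0,C>0$, depending only on $L_0,\mu,r$, such that for all $\delta\le\min\{c_0\underline p_w,1/\eta\}$ and $T\ge1$,*

$$
\frac1T\sum_{k=1}^T\mathbb E\|\nabla\tilde F(\lambda^k)\|^2\le\frac{C\Delta}{\delta\sqrt T}+\frac{C\delta}{\underline p_w}\,\frac{\ln(T+1)}{\sqrt T}\,\big(\sigma^2+\sigma_h^2+q+\tau_T^2\big).
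$$

*Here $\tau_T^2=\max_{k\le T}\mathbb E\,\tau(\lambda^k)^2$ and $\Delta=\tilde F(\lambda^1)-\bar F+\|z^1-z(\lambda^1)\|_m^2+\|\epsilon^0\|^2/\eta$.*

**Corollary 1.** *Suppose in addition that $\tau$ is bounded, and that $K>0$ or $q=0$. For every sufficiently small $\delta$, (1) holds for all $T\ge2$ with $\nabla\tilde F$ in place of $\nabla F_{M^k}$ and $K$ in place of $O(K)$.*

**Remark 2.** In their (27), YLH bound the second moment of the masked lower-level gradient by $\bar p_w\sigma^2$. At $w=w(\lambda)$ such a bound gives $\tau^2\le\bar p_w\sigma^2$, so boundedness of $\tau$ is weaker than what they use. Without dropout, $q=\tau=0$ and $F_M=\tilde F$, so Corollary 1 is exactly (1).

**Remark 3.** In Corollary 1, $I_0$ contains a factor $1/\delta$ and depends on the rates. The same is true in YLH, where $1/\delta$ is absorbed between their (51) and (57). Theorem 1 is more explicit. For $\delta=c_0\underline p_w\underline p_\lambda\le1/\eta$, its first term is $C\Delta/(\underline p_w\underline p_\lambda\sqrt T)$, and the coefficient of $\sigma^2+\sigma_h^2$ is $C\underline p_\lambda\le C\bar p_\lambda^2/(\underline p_\lambda\underline p_w)$.

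Corollary 1 omits the case $K=0<q$, in which $\sigma=\sigma_h=0$ and only $\lambda$ is masked. There $K$ overlooks the noise caused by $m_\lambda$. Theorem 1 still gives $O(\ln T/\sqrt T)$ for bounded $\tau$, but we do not claim a bound without the logarithm.

## 5 Counterexamples

Both examples satisfy Assumptions 1 and 2, and hence the assumptions of YLH, with $\sigma=\sigma_h=0$.

**The masks must be averaged inside the norm.** Take $n_\lambda=n_w=1$, $p_\lambda=1$, $p_w=\frac12$, and

$$
G(\lambda,w)=\tfrac12(w-1)^2,\qquad F(\lambda,w)=\sin(\lambda+\pi w/2).
$$

Then $w(\lambda)=1$, so $F_M(\lambda)$ equals $\sin\lambda$ or $\cos\lambda$ with equal probability. Since $M^k$ is independent of $\lambda^k$, the left-hand side of (1) equals $\frac12$ for every $T$ and every choice of parameters. The right-hand side tends to zero, so (1) is false.

In general,

$$
\mathbb E_M\|\nabla F_M(\lambda)\|^2=\|\nabla\tilde F(\lambda)\|^2+\mathbb E_M\|\nabla F_M(\lambda)-\nabla\tilde F(\lambda)\|^2.
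$$

Our correction removes exactly this variance from the left-hand side.

**The term $\tau$ cannot be omitted.** The mask noise can grow with $\lambda$ quickly enough to spoil the rate.

**Proposition 2.** *There is a problem satisfying Assumptions 1 and 2 with the following property. For every choice of parameters with $\gamma\delta\le\frac12$, some initial point gives*

$$
\frac1T\sum_{k=1}^T\mathbb E\|\nabla\tilde F(\lambda^k)\|^2=\Omega(T^{-1/3}).
$$

## 6 Conclusion

We corrected the convergence theorem for dropout bilevel training and proved it with the single potential (3). The potential compares each iterate with a nearby point of the solution graph and holds that point fixed for one step. The motion of the lower-level solution between iterations therefore never has to be estimated.

## A Proof of Proposition 1

Let $D^0$ be the field $D$ built from $F,G$ instead of $f,g$. On $\mathcal X$, its blocks have Lipschitz constants $L_0(r+2)$, $\theta L_0$ and $L_0(r+2)$. Hence $D^0$ is $L$-Lipschitz. Its last block is Lipschitz in $w$ with constant $(1+r)L_0=\mu\sqrt\theta$.

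Suppose first that $\lambda=\lambda'$, and put $a=\|w-w'\|$ and $b=\|v-v'\|$. Strong convexity gives

$$
\langle z-z',D^0_z(x)-D^0_z(x')\rangle\ge\mu(\theta a^2+b^2-\sqrt\theta\,ab)\ge\tfrac\mu2(a^2+b^2).
$$

Changing $\lambda'$ costs at most $L\|z-z'\|\|\lambda-\lambda'\|$. So (i) and (ii) hold for $D^0$ with Euclidean norms.

The matrix $Q=\operatorname{diag}(m_\lambda,m_w,m_w)$ has norm at most one and preserves $\mathcal X$. By the chain rule, $D(x)=\mathbb E[QD^0(Qx)]$. Apply the inequalities for $D^0$ to $Qx$ and $Qx'$, and average. Since $\mathbb E\|(m_ww,m_wv)\|\le\|(w,v)\|_m$, this gives (i) and (ii).

By the implicit function theorem, $w(\cdot)$ is $C^1$ with Jacobian $-[\nabla^2_{ww}g]^{-1}\nabla^2_{w\lambda}g$. The chain rule and the definition of $z(\lambda)$ give the identity in (iii). The Lipschitz bound is (ii) applied to $(\lambda,z(\lambda))$ and $(\lambda',z(\lambda'))$, where the left-hand side vanishes. ∎

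*An admissible radius.* Let $v=v(\lambda)$. From $\mu\|v\|_m^2\le\langle v,\nabla_wf\rangle\le L_0\|v\|_m$ we get $\|v\|_m\le L_0/\mu$. Divide row $i$ of $\nabla^2_{ww}g\,v=\nabla_wf$ by $p_{i,w}$, which amounts to conditioning on $(m_w)_{ii}=1$. The coefficient of $v_i$ is then at least $\mu$. In absolute value, the other terms on the left total at most $L_0\|v\|_m$, and the right side is at most $L_0$. Hence $|v_i|\le(1+L_0/\mu)L_0/\mu$.

## B Proof of Lemma 1

Put $u=\kappa(\lambda-y)$ and $e=\|z-z(y)\|_m$, so that $\rho=\|u\|+ce$. Since $L\ge\mu$, we have $\kappa\ge\max\{1,4L,L\ell\}$.

In (3), replace $y$ by $y+t\nu$, where $\|\nu\|=1$ and $t>0$. By (2) and Proposition 1(iii), the last term increases by at most $t\ell e+t^2\ell^2/2$. Minimality of $y$ gives

$$
0\le t\langle\nabla\tilde F(y)-u,\nu\rangle+t\ell e+o(t).
$$

As $\nu$ is arbitrary, $\|\nabla\tilde F(y)-u\|\le\ell e$. Since $D(\hat x)=(\nabla\tilde F(y),0)$, Proposition 1(i) yields

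$$
\|D(x)-(u,0)\|\le\tfrac14\|u\|+(L+\ell)e.\tag{7}
$$

Use (7) for the $\lambda$ block and Proposition 1(ii) for the $z$ block:

$$
\begin{aligned}
\kappa\langle x-\hat x,D(x)\rangle
&\ge\Big[\tfrac34\|u\|^2-(L+\ell)e\|u\|\Big]+\Big[\tfrac{\kappa\mu}2e^2-Le\|u\|\Big]\\
&=\tfrac34\|u\|^2-ce\|u\|+\tfrac32c^2e^2\\
&\ge\tfrac12(\|u\|^2+c^2e^2)\ \ge\ \tfrac14\rho^2.
\end{aligned}
$$

Inequality (7) also gives $\|D(x)\|\le2\rho$. Next, $L\|z-z(\lambda)\|_m\le Le+L\ell\|u\|/\kappa\le\rho$. Finally, $\|\nabla\tilde F(\lambda)\|\le\|D(x)\|+L\|z-z(\lambda)\|_m\le3\rho$. ∎

## C Proof of Lemma 2

Let $W=(\lambda^k,w^k)$ and $W^+=(\lambda^k,w^{k+1})$. Write $S^k=D(x^k)+N+R$, where the noise is

$$
\begin{aligned}
N_\lambda&=\nabla_\lambda(f_k-f)(W^+)-\nabla^2_{\lambda w}(g_k-g)(W)v^k,\\
N_w&=\theta\nabla_w(g_k-g)(W),\\
N_v&=\nabla^2_{ww}(g_k-g)(W)v^k-\nabla_w(f_k-f)(W^+),
\end{aligned}
$$

and the remainder is

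$$
\begin{aligned}
R_\lambda&=\epsilon^k+\nabla_\lambda f(W^+)-\nabla_\lambda f(W)+\nabla^2_{\lambda w}g_k(W)v^k-\nabla^2_{\lambda w}g_k(W^+)v^{k+1},\\
R_w&=0,\qquad R_v=\nabla_wf(W)-\nabla_wf(W^+).
\end{aligned}
$$

*The noise.* Given the past, $W^+$ depends only on $g_k$, which is independent of $f_k$. Hence $\mathbb E_kN=0$.

Split each sampling error into its data part and its mask part. The data parts contribute at most $C(\sigma^2+\sigma_h^2)$ to $\mathbb E_k\|N\|^2$. A vector function $\psi(M)$ bounded by $B$ has variance at most $\mathbb E\|\psi(M)-\psi(I)\|^2\le4B^2q$. This bounds the mask parts of $\nabla f_k$ and of the Hessian-vector products, with $B=L_0$ and $B=L_0r$ respectively. By Lemma 1, the mask part of $\nabla_wg_k$ has variance at most

$$
\mathbb E_M\|m_w\nabla_wG(MW)\|^2\le2\tau(\lambda^k)^2+2L_0^2\|w^k-w(\lambda^k)\|_m^2\le2\tau(\lambda^k)^2+2\rho_k^2.
$$

Thus $\mathbb E_k\|N\|^2\le C(s_k^2+\rho_k^2)$.

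*The remainder.* The projection is nonexpansive, so $\|z^{k+1}-z^k\|\le\beta_k\|S^k\|$. Assumptions 1 and 2 then give $\|R\|\le\|\epsilon^k\|+C\beta_k\|S^k\|$. Once $C\beta_k\le\frac12$, it follows that

$$
\|S^k\|\le2(2\rho_k+\|N\|+\|\epsilon^k\|),
$$

which proves (5).

Since $\nabla_wf(W)=\mathbb E_M[m_w\nabla_wF(MW)]$, every vector $v'$ satisfies $|\langle v',R_v\rangle|\le L_0\|v'\|_m\beta_k\|S^k\|$. Therefore

$$
\kappa|\langle x^k-\hat x^k,R\rangle|\le C\rho_k(\beta_k\|S^k\|+\|\epsilon^k\|)\le\tfrac18\rho_k^2+C(\beta_k^2\|S^k\|^2+\|\epsilon^k\|^2).
$$

Together with Lemma 1 and $\mathbb E_kN=0$, this proves (6). ∎

## D Proofs of Theorem 1 and Corollary 1

Use $y^k$ as a candidate in the minimum defining $V(x^{k+1})$. Since $\|v(y^k)\|\le r$, the projection does not increase the distance to $z(y^k)$. Expand the two squares, using $\underline p_w\beta_k=\kappa\alpha_k$ and $\alpha_k\le\beta_k$:

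$$
V(x^{k+1})\le V(x^k)-\kappa\alpha_k\langle x^k-\hat x^k,S^k\rangle+\tfrac\kappa2\alpha_k\beta_k\|S^k\|^2.
$$

We have $\beta_k\le\kappa c_0$. For small $c_0$, Lemma 2 therefore gives

$$
\mathbb E_kV(x^{k+1})\le V(x^k)-\big(\tfrac18-C\beta_k\big)\alpha_k\rho_k^2+C\alpha_k\beta_ks_k^2+C\alpha_k\|\epsilon^k\|^2,\tag{8}
$$

and we may assume $C\beta_k\le\frac1{16}$.

Step 6 says that $\epsilon^k=(1-\eta_k)\epsilon^{k-1}$. As $\eta_k\le1$, this implies $\eta_k\|\epsilon^k\|^2\le\|\epsilon^{k-1}\|^2-\|\epsilon^k\|^2$. Hence $\sum_k\alpha_k\|\epsilon^k\|^2\le\|\epsilon^0\|^2/\eta\le\Delta$. Taking $y=\lambda^1$ in (3) shows that $V(x^1)-\bar F\le\Delta$. Summing the expectations of (8), we obtain

$$
\frac1{16}\sum_{k=1}^T\alpha_k\mathbb E\rho_k^2\le C\Delta+\frac{C\delta^2}{\underline p_w}\sum_{k=1}^T\frac{\mathbb Es_k^2}{k}.
$$

Theorem 1 follows from $\|\nabla\tilde F(\lambda^k)\|\le3\rho_k$, $\ \alpha_k\ge\delta/\sqrt T$ and $\sum_{k\le T}1/k\le2\ln(T+1)$. ∎

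For Corollary 1, apply the theorem with $T-1$ in place of $T$, and use $(T-1)^{-1/2}\le2T^{-1/2}$. Choose $\delta$ so small that

$$
2C\delta\,\underline p_w^{-1}\big(\sigma^2+\sigma_h^2+q+\sup\tau^2\big)\le K.
$$

This is possible if $K>0$. If $K=q=0$, both sides vanish. Then take $I_0=2C\Delta\underline p_w\underline p_\lambda/\delta$. ∎

## E Proof of Proposition 2

We use the following inequality of Erdős (1945). If $X_1,\dots,X_n$ are independent fair bits and all $t_j\ge t>0$, then $\sum_jt_jX_j$ lies in any given half-open interval of length $t$ with probability at most $2^{-n}\binom n{\lfloor n/2\rfloor}\le n^{-1/2}$.

*The problem.* Let $\lambda=(a,b)\in\mathbb R^{13}\times\mathbb R$ and $w\in\mathbb R^{13}$. Mask only the coordinates of $a$, each with probability $\frac12$. Choose smooth functions as follows.

- $\phi$ and its first two derivatives are bounded, and $\phi(t)=1/t$ for $t\ge1$.
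- $\chi\ge0$ vanishes on $(-\infty,1]$ and equals $1$ on $[2,\infty)$.
- $\psi\ge0$ is supported in the unit ball of $\mathbb R^{14}$, and $\psi(0)=1$.

Set

$$
G=\tfrac12\|w-a\|^2,\qquad F=\sum_i\phi(a_i)+\Psi,\qquad \Psi=\chi(a_1)\frac b{a_1}\,\psi\big(a_1b,\ a_1(w-a/2)\big).
$$

The function $\Psi$ is $\chi(a_1)a_1^{-2}$ times a fixed compactly supported smooth function of $a_1(b,w-a/2)$. Each differentiation costs a factor $O(a_1)$, so $\Psi$ and its first two derivatives are bounded. Thus Assumptions 1 and 2 hold.

Here $w(\lambda)=a/2$. Every mask contributes nonnegatively to $\partial_b\tilde F(a,0)$, and the identity mask gives

$$
\partial_b\tilde F(a,0)\ge2^{-13}/a_1\qquad\text{for }a_1\ge2.\tag{9}
$$

*The trajectory.* Start from $a_i^1=2$, $b^1=0$, $v^1=0$ and $d^1=h^1$. Consider the process

$$
a_i^{k+1}=a_i^k+\alpha_k\overline m_i^k/(a_i^k)^2,\qquad w_i^{k+1}=(1-\gamma_k)w_i^k+\gamma_k\underline m_i^ka_i^k.
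$$

Call $k$ a *hit* if $(\overline m^ka^k,0,w^{k+1})\in\operatorname{supp}\Psi$. A hit requires $\|w^{k+1}-\overline m^ka^k/2\|\le1/a_1^k$ and $w_1^{k+1}>0$. If there are no hits, induction shows that Algorithm 1 coincides with this process and has $b^k=0$ and $v^k=0$.

The increments of $(a_i^k)^3$ lie between two positive constant multiples of $\alpha_k\overline m_i^k$. By the strong law of large numbers, there is a constant $A$ for which the event

$$
\mathcal E=\{A^{-1}k^{1/6}\le a_i^k\le Ak^{1/6}\text{ for all }i,k\}
$$

has positive probability. This event depends only on the upper-level masks. Condition on these masks, and suppose $\mathcal E$ holds.

The coordinates $w_i^{k+1}$ are now independent, and each is an affine function of the fair bits $\underline m_i^j$. The coefficient of $\underline m_i^j$ is $\gamma_ja_i^j\prod_{l=j+1}^k(1-\gamma_l)$. This is $\Omega(k^{-1/3})$ for the last $\lfloor\sqrt k\rfloor$ indices $j$. By Erdős's inequality, $w_i^{k+1}$ lies in a given interval of length $2/a_1^k=O(k^{-1/6})$ with probability $O(k^{1/6}k^{-1/4})=O(k^{-1/12})$.

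A hit at time $k$ therefore has conditional probability $O(k^{-13/12})$, uniformly in $w^1$. Choose $k_0$ so that these bounds sum to at most $\frac12$ over $k\ge k_0$. Then choose $w_1^1$ so negative that $w_1^{k+1}<0$ for all $k<k_0$ and all masks.

With probability at least $\mathbb P(\mathcal E)/2$, the event $\mathcal E$ holds and there are no hits. By (9), $\mathbb E\|\nabla\tilde F(\lambda^k)\|^2=\Omega(k^{-1/3})$. ∎

## F Recomputed Momentum

Let $H_k(x)$ be the estimator of $D_\lambda(x)$ in step 5, built from a fresh independent draw of masks and data. Put $\check x^k=(\lambda^k,z^{k+1})$ and $\check x^0=x^1$. Following Cutkosky & Orabona (2019), the original FSLA replaces steps 5 and 6 by

$$
d^{k+1}=H_k(\check x^k)+(1-\eta_k)\big(d^k-H_k(\check x^{k-1})\big).
$$

Assume, as is usual for this update, that $H_k$ is Lipschitz in mean square on $\mathcal X$. Redefine $\epsilon^k=d^{k+1}-D_\lambda(\check x^k)$. Then Theorem 1 still holds, with constants that also depend on this Lipschitz constant and on $\eta/\beta$.

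*Proof.* In Appendix C, take $N_\lambda=0$ and $R_\lambda=\epsilon^k+D_\lambda(\check x^k)-D_\lambda(x^k)$. This gives (5), (6) and (8) with $\mathbb E_k\|\epsilon^k\|^2$ in place of $\|\epsilon^k\|^2$. With $n_k=H_k-D_\lambda$, we have

$$
\epsilon^k=(1-\eta_k)\epsilon^{k-1}+\eta_kn_k(\check x^k)+(1-\eta_k)\big(n_k(\check x^k)-n_k(\check x^{k-1})\big).
$$

The last two terms have mean zero given everything before the fresh draw. Hence

$$
(1+\eta_k)\mathbb E\|\epsilon^k\|^2\le\mathbb E\|\epsilon^{k-1}\|^2+C\eta_k^2\mathbb Es_k^2+C\mathbb E\|\check x^k-\check x^{k-1}\|^2.
$$

Sum this inequality and divide by $\eta$. Using $\sum_{k\le T}\|\check x^k-\check x^{k-1}\|^2\le\sum_{k\le T}\beta_k^2\|S^k\|^2$ and (5), we get

$$
\sum_{k\le T}\alpha_k\mathbb E\|\epsilon^k\|^2\le\frac{\|\epsilon^0\|^2}\eta+C\sum_{k\le T}\alpha_k\beta_k\,\mathbb E\big(\rho_k^2+s_k^2+\|\epsilon^k\|^2\big).
$$

For small $c_0$, the $\|\epsilon^k\|^2$ terms on the right are absorbed on the left. The $\rho_k^2$ and $s_k^2$ terms have the same form as terms already present in (8), so the proof ends as in Appendix D. ∎
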